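\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[colorlinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{definition}
\newtheorem{example}{Example}

\newcommand{\An}{\mathsf{An}}
\newcommand{\Pa}{\mathsf{Pa}}
\newcommand{\Nodes}{\mathsf{Nodes}}
\renewcommand{\thesection}{\Roman{section}}
\renewcommand{\thesubsection}{\thesection.\Alph{subsection}}

\title{The Inflation Technique for Causal Inference by Substitution}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A causal structure with latent variables constrains the distribution of its observed variables in ways that are hard to read off from the graph. The main theorem of Wolfe, Spekkens and Fritz extracts such constraints from a larger graph, called an inflation: if a distribution is compatible with the original structure, then certain products of its marginals fit together into one joint distribution on the inflation. We prove this theorem, for all causal structures and all inflations, by a single substitution. Each observed variable is a function of independent random seeds, one for each of its ancestors, and we evaluate the same function on the seeds of the ancestors of each copy. No inflated causal model, marginalization lemma or $d$-separation criterion is needed. We also show that the proof discards nothing that the test could detect: for finitely many outcomes, a distribution passes the test for every inflation if and only if it has a representation by such functions. In the instrumental scenario, for example, every distribution does.
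\end{abstract}

\section{Introduction}

Suppose that we know the joint distribution of some variables, and that someone proposes a diagram of causal influences to account for it. The \textbf{causal compatibility problem} asks whether any choice of mechanisms along that diagram reproduces the distribution. When every variable in the diagram is observed, conditional independences settle the matter~\cite{Pearl}. When some are \textbf{latent}, further constraints appear. The classic instances are due to Bell~\cite{Bell} and to Pearl~\cite{Instrumental}.

Wolfe, Spekkens and Fritz (WSF)~\cite{WSF} found a general source of such constraints, the \textbf{inflation technique}. One assembles a new graph from copies of the original nodes, and uses the given distribution to prescribe marginals on certain sets of copies. Their main theorem~\cite[Theorem~9]{WSF} says that if no joint distribution has these marginals, then the given distribution is incompatible with the original graph.\footnote{Numbered references to~\cite{WSF} follow its final arXiv version.}

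The proof of WSF has four steps. They equip the new graph with a causal model of its own. They compare the two models, using the fact that a marginal of a Bayesian network depends only on the parameters of its ancestral subgraph. They deduce that compatibility transfers from one graph to the other (their Lemma~4). Finally, they use $d$-separation in the new graph to factorize the relevant marginals. Later accounts~\cite{FraserWolfe,SWS} likewise proceed by transferring compatibility. A more direct argument is known for \textbf{correlation scenarios}, in which every edge runs from a latent root to an observed node. There, Navascu\'es and Wolfe~\cite[Sec.~III]{NW} evaluate the response functions on independent copies of the latent variables. They handle other causal structures by first ``unpacking'' them into correlation scenarios, which leads to a different test from that of WSF.

We here show that one substitution proves the theorem of WSF for every causal structure. Think of a causal model as a program that draws one random seed at each node. An observed variable is then a function of the seeds of its ancestors. A copy of that variable has one copy of each of those ancestors, so the same function can be applied to their seeds. The prescribed marginals can now be checked by looking at which seeds occur in which formula. Observed parents and intermediate latent nodes need no separate treatment, and the edges of the inflation are never consulted once the ancestries are known. The proof occupies Secs.~\ref{sec:seeds} and~\ref{sec:main}. The original argument is not long either, and what we save is its machinery: we use only inverse transform sampling and the independence of functions of disjoint sets of independent variables.

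The ingredients are not ours. Writing a causal model in terms of functions and independent noise is standard~\cite[Sec.~1.4]{Pearl}. Reusing those functions on partly shared noise is the idea behind twin networks~\cite{BalkePearl} and Fraser's possible worlds~\cite{Fraser}. For correlation scenarios, our proof reduces to that of Ref.~\cite{NW}, which is its closest predecessor. What we add is the observation that solving the equations \emph{before} copying them makes the general case as easy as that one.

This observation also determines exactly what the test of WSF can detect, as we show in Sec.~\ref{sec:reach} by adapting the convergence argument of Ref.~\cite{NW}. That section is not needed for the main theorem.

\section{Basic Definitions of Compatibility and Inflation}

The notions in this section are those of WSF. A \textbf{causal structure} $G$ is a finite directed acyclic graph in which each node is declared observed or latent. We use the same letter for a node and its random variable. We write $\Pa(X)$ for the parents of $X$, and $\An(X)$ for its ancestors, among which we count $X$ itself. For a set of nodes, $\An(\bm X):=\bigcup_{X\in\bm X}\An(X)$.

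A \textbf{causal model} on $G$ consists of a conditional distribution $P_{X|\Pa(X)}$ for each node. Its joint distribution $\prod_X P_{X|\Pa(X)}$ is the one obtained by drawing the nodes one at a time, parents before children. A distribution $P$ of the observed variables is \textbf{compatible} with $G$ if it is the observed marginal of some causal model on $G$. Its marginal on a set $\bm V$ is denoted $P_{\bm V}$.

No cardinalities are bounded and no densities are assumed. We adopt the usual convention that value spaces are standard Borel, that is, measurably isomorphic to Borel subsets of $\mathbb R$. This includes all discrete and all vector-valued variables. Appendix~\ref{app:general} removes even this convention.

Now let $G'$ be a second causal structure, each of whose nodes $X'$ is designated a \textbf{copy} of some node $X$ of $G$. A copy has the value space and the observed or latent status of its original. We write $\bm X'\sim\bm X$ when sending copies to originals is a bijection from $\bm X'$ to $\bm X$. A set $\bm V'$ of observed nodes of $G'$ is \textbf{injectable}, with image $\bm V$, if $\bm V'\sim\bm V$ and
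\begin{equation}\label{eq:inj}
\An(\bm V')\sim\An(\bm V),
\end{equation}
and if this last bijection is an isomorphism of the induced subgraphs. The structure $G'$ is an \textbf{inflation} of $G$ if each of its observed nodes is injectable by itself. A union of injectable sets whose ancestries are pairwise disjoint is called \textbf{ai-expressible}.

\begin{definition}\label{def:test}
A distribution $P$ \textbf{passes the test} of an inflation $G'$ if there is one joint distribution $Q$ of the observed nodes of $G'$ such that
\begin{equation}\label{eq:test}
Q_{\bm V'_1\cup\dots\cup\bm V'_k}=P_{\bm V_1}\times\dots\times P_{\bm V_k}
\end{equation}
for all $k\ge1$ and all injectable sets $\bm V'_1,\dots,\bm V'_k$ with pairwise disjoint ancestries, where $\bm V_j$ is the image of $\bm V'_j$.
\end{definition}

\section{The Inflation Technique by Substitution}

\subsection{Seeds of a Causal Model}\label{sec:seeds}

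Let $P$ be compatible with $G$, and fix a causal model for it. Give each node $X$ an independent \textbf{seed} $\xi_X$, uniform on $(0,1)$, and let
\[
f_X(y,t):=\min\{x\in\mathbb R:\ P_{X|\Pa(X)}(X\le x\,|\,y)\ge t\}
\]
be the conditional quantile function. We have $f_X(y,t)\le x$ exactly when $t\le P_{X|\Pa(X)}(X\le x\,|\,y)$. Hence $f_X$ is measurable, and $f_X(y,\xi_X)$ is a draw from $P_{X|\Pa(X)}(\,\cdot\,|\,y)$.\footnote{Wherever $f_X$ falls outside the value space of $X$, reset it to a fixed value inside. For each $y$ this affects only a null set of $t$.} The model can therefore be run by setting, parents before children,
\begin{equation}\label{eq:local}
X=f_X\bigl(\Pa(X),\xi_X\bigr).
\end{equation}
Substituting these equations into one another expresses each observed variable in terms of the seeds of its ancestors,
\begin{equation}\label{eq:solved}
V=F_V\bigl(\xi_X:X\in\An(V)\bigr).
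\end{equation}
This is all that we shall need to know about the model.

\subsection{Witnessing Incompatibility}\label{sec:main}

The main theorem of WSF is the contrapositive of the following statement.

\begin{theorem}\label{thm:main}
If $P$ is compatible with $G$, then $P$ passes the test of every inflation $G'$ of $G$.
\end{theorem}

\begin{proof}
Give each node $X'$ of $G'$ an independent seed $\xi_{X'}$, distributed like $\xi_X$. For each observed node $V'$, put
\begin{equation}\label{eq:copy}
V':=F_V\bigl(\xi_{X'}:X'\in\An(V')\bigr),
\end{equation}
with $\xi_{X'}$ in the place of $\xi_X$. Since $\An(V')\sim\An(V)$, this fills each argument of $F_V$ exactly once. Let $Q$ be the joint distribution of these variables.

If $\bm V'$ is injectable, then by Eq.~\eqref{eq:inj} its members together use exactly one copy of each seed in $\An(\bm V)$. Their formulas~\eqref{eq:copy} are thus the formulas~\eqref{eq:solved} for $\bm V$ with the seeds renamed, so $\bm V'$ has distribution $P_{\bm V}$. Sets with pairwise disjoint ancestries use disjoint sets of seeds, so they are jointly independent. This is Eq.~\eqref{eq:test}.
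\end{proof}

In applications one can write down Eq.~\eqref{eq:copy} directly, without drawing $G'$. We illustrate this on Example~2 of Ref.~\cite{WSF}.

\begin{example}[\textbf{The W-type distribution and the Triangle scenario}]
In the Triangle scenario, each pair among the observed variables $A,B,C$ shares a latent root. Thus $A=F_A(x,y)$, $B=F_B(y,z)$ and $C=F_C(z,x)$, where $x,y,z$ are the seeds of the roots and we leave the private seed of each observed node implicit. Suppose that $ABC$ is uniform on $\{100,010,001\}$, and put
\begin{align*}
A_1&=F_A(x_1,y_1), & B_1&=F_B(y_1,z_1), & C_1&=F_C(z_1,x_1),\\
A_2&=F_A(x_1,y_2), & B_2&=F_B(y_1,z_2), & C_2&=F_C(z_1,x_2).
\end{align*}
No seed occurs twice in the second row, so that row reads $111$ with probability $1/27$. Each of the pairs $A_2C_1$, $B_2A_1$ and $C_2B_1$ uses only one copy of each seed, so it equals $11$ with probability zero. The first row therefore reads $000$ with probability at least $1/27$. But the first row is distributed like $ABC$, a contradiction.
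\end{example}

\subsection{Transferring Compatibility and Inequalities}

The proof above bypasses Lemma~4 of Ref.~\cite{WSF}. That lemma and its consequence for inequalities, their Corollary~6, are useful in their own right, and both follow from the same construction.

\begin{corollary}\label{cor:transfer}
If $P$ is compatible with $G$, then $Q$ in Theorem~\ref{thm:main} can be chosen compatible with $G'$. Hence, if an inequality among marginals on injectable sets holds for all distributions compatible with $G'$, then replacing each set by its image gives an inequality that holds for all distributions compatible with $G$.
\end{corollary}

\begin{proof}
Every ancestor $X'$ of an observed node of $G'$ satisfies $\Pa(X')\sim\Pa(X)$, so we may set $X'=f_X(\Pa(X'),\xi_{X'})$. Make any other nodes constant. This is a causal model on $G'$. Solving its equations on $\An(V')$ is the same calculation as solving Eq.~\eqref{eq:local} on the isomorphic graph $\An(V)$, so the result is Eq.~\eqref{eq:copy}. Its observed distribution is therefore $Q$. For the second claim, apply the inequality to $Q$ and use $Q_{\bm V'}=P_{\bm V}$.
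\end{proof}

WSF also describe inflations by the local condition that $\Pa(X')\sim\Pa(X)$ at every node. This admits some additional graphs, in which an observed node has two copies of the same ancestor.\footnote{If $G$ has edges $\Lambda\to A$, $\Lambda\to B$ and $A\to B$, an example is $\Lambda_1\to A_1\to B_1\leftarrow\Lambda_2$.} Our results hold for these graphs too. Every member of an injectable set is injectable by itself, so Eq.~\eqref{eq:copy} makes sense for all nodes that occur in Eq.~\eqref{eq:test}, and the others may be assigned arbitrarily. In Corollary~\ref{cor:transfer} they are assigned by the model constructed there.

\section{The Reach of the Inflation Test}\label{sec:reach}

Say that $P$ has an \textbf{ancestral representation} on $G$ if it is the joint distribution of variables of the form~\eqref{eq:solved}, for some measurable functions $F_V$ and some independent seeds, not necessarily uniform. The $F_V$ need not come from local equations~\eqref{eq:local}. Equivalently, $P$ is compatible with the correlation scenario that has one latent root $\xi_X$ for each node $X$ of $G$, and an edge $\xi_X\to V$ whenever $X\in\An(V)$. (Any private randomness of $V$ in that scenario can be absorbed into $\xi_V$.)

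The proof of Theorem~\ref{thm:main} used only an ancestral representation. We now show that no weaker hypothesis would do. We need one published fact, due to Rosset, Gisin and Wolfe~\cite[Proposition~1 and App.~D]{RGW}: the distributions compatible with a correlation scenario whose observed variables have given finite value sets form a closed set. The inflation and the second-moment estimate below are adapted from Navascu\'es and Wolfe~\cite{NW}, whose completeness theorem is the case in which $G$ is itself a correlation scenario.

\begin{theorem}\label{thm:reach}
Let the observed variables of $G$ take finitely many values. Then $P$ passes the test of every inflation of $G$ if and only if $P$ has an ancestral representation on $G$.
\end{theorem}

\begin{proof}
It remains to prove ``only if''. Let $G$ have $N$ nodes, fix $n\ge1$, and write $[n]=\{1,\dots,n\}$. Define $G_n$ to have one copy $(X,a)$ of $X$ for each map $a:\An(X)\to[n]$. The parents of $(X,a)$ are the nodes $(Y,a|_{\An(Y)})$ with $Y\in\Pa(X)$.

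For each map $i:\Nodes(G)\to[n]$, the nodes $(X,i|_{\An(X)})$ form a copy of $G$ that contains all of its own ancestors. Every node lies in such a copy. Hence $G_n$ is an inflation, and the observed nodes of the $i$th copy form an injectable set $\bm V^i$. If $i$ and $j$ differ at every node, then the two copies are disjoint, because $X\in\An(X)$.

Let $Q$ satisfy Eq.~\eqref{eq:test} for $G_n$, and draw from $Q$ an assignment $\omega$ of values to all observed nodes. Let $e_i$ be the point distribution at the joint outcome that $\omega$ gives to $\bm V^i$, and set
\[
P_\omega:=n^{-N}\sum_i e_i .
\]
For each fixed $\omega$, this distribution has an ancestral representation: take the seeds uniform on $[n]$, and let $F_V(a)$ be the value that $\omega$ gives to $(V,a)$.

By Eq.~\eqref{eq:test}, we have $\mathbb E[e_i]=P$, and $e_i$ is independent of $e_j$ whenever $i$ and $j$ differ at every node. The other pairs $(i,j)$ make up a fraction at most $N/n$ of all pairs. Therefore, in the Euclidean norm,
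\[
\mathbb E\,\|P_\omega-P\|^2
=n^{-2N}\sum_{i,j}\Bigl(\mathbb E\langle e_i,e_j\rangle-\|P\|^2\Bigr)\le\frac Nn ,
\]
since the independent pairs contribute $0$ and every other term is at most $1$. So some $P_\omega$ lies within $\sqrt{N/n}$ of $P$. Letting $n\to\infty$ and using closedness completes the proof.
\end{proof}

In particular, if one node of $G$ is an ancestor of all observed nodes, then every distribution passes every test, because the seed of that node can carry the entire outcome.

\begin{example}[\textbf{The instrumental scenario}]\label{ex:instrumental}
Take observed nodes $X\to A\to B$ and a latent common parent $\Lambda$ of $A$ and $B$. Since $X$ is an ancestor of every observed node, all distributions pass all tests. Now let $X$ be a uniform bit, with $A=0$ and $B=X$. In any causal model for this distribution, Eq.~\eqref{eq:local} gives $B=f_B(0,\Lambda,\xi_B)$ almost surely, which is independent of $X$. So the distribution is incompatible, although no inflation rejects it.
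\end{example}

WSF ask in their conclusions whether passing the test of every inflation of $G$ implies compatibility with $G$. Example~\ref{ex:instrumental} shows that the answer to this question, taken literally, is no. This agrees with the completeness theorem of Ref.~\cite{NW}, where a general causal structure is unpacked before it is inflated, and it shows that the unpacking cannot be omitted.

\section{Conclusions}

We have proven the main theorem of the inflation technique by writing each observed variable as a function of the seeds of its ancestors, and substituting copies of those seeds. The transfer of compatibility, which was the central step of the original proof, becomes an optional corollary. For finitely many outcomes, the one property of a causal model that the proof uses is exactly the property that the tests of Definition~\ref{def:test} verify.

Theorem~\ref{thm:reach} concerns ai-expressible sets only. WSF also consider marginals that are determined through conditional independences in the inflation. The resulting tests are valid by Corollary~\ref{cor:transfer} together with the $d$-separation criterion, but we have not characterized the distributions that pass them all. Finally, our argument is classical, since it lets several copies of a variable read the same seed. It does not address the quantum and post-quantum extensions that WSF sketch for inflations without fan-out.

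\appendix
\section{Value Spaces That Are Not Standard Borel}\label{app:general}

The Borel convention was used only to construct the functions $f_X$. For arbitrary measurable spaces and probability kernels, Theorem~\ref{thm:main} and Corollary~\ref{cor:transfer} follow by choosing the order of sampling. Here we do use the inflated model of WSF: each ancestor $X'$ of an observed node is drawn using the kernel $P_{X|\Pa(X)}$, and any other node is constant. Let $Q$ be its observed distribution.

All orders that put parents before children give the same joint distribution. Indeed, any two are connected by swaps of consecutive nodes not joined by an edge, and Fubini's theorem justifies each swap. Given injectable sets with pairwise disjoint ancestries, we may therefore draw $\An(\bm V'_1)$ first, then $\An(\bm V'_2)$, and so on, leaving all remaining nodes to the end. The $j$th block consults no earlier block, and it repeats the opening steps of a run of the original model that begins with $\An(\bm V_j)$. The blocks are thus independent and $\bm V'_j$ has distribution $P_{\bm V_j}$, which is Eq.~\eqref{eq:test}.

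\begin{thebibliography}{99}

\bibitem{Pearl} J.~Pearl, \emph{Causality: Models, Reasoning, and Inference}, 2nd ed. (Cambridge University Press, 2009).

\bibitem{Bell} J.~S. Bell, ``On the Einstein Podolsky Rosen paradox,'' Physics \textbf{1}, 195 (1964).

\bibitem{Instrumental} J.~Pearl, ``On the testability of causal models with latent and instrumental variables,'' in \emph{Proc. 11th Conf. on Uncertainty in Artificial Intelligence} (1995), p.~435.

\bibitem{WSF} E.~Wolfe, R.~W. Spekkens, and T.~Fritz, ``The inflation technique for causal inference with latent variables,'' J. Causal Inference \textbf{7}, 20170020 (2019), arXiv:1609.00672.

\bibitem{FraserWolfe} T.~C. Fraser and E.~Wolfe, ``Causal compatibility inequalities admitting quantum violations in the triangle structure,'' arXiv:1709.06242.

\bibitem{SWS} I.~D. Smith, E.~Wolfe, and R.~W. Spekkens, ``Fully quantum inflation: quantum marginal problem constraints in the service of causal inference,'' arXiv:2501.12320.

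\bibitem{NW} M.~Navascu\'es and E.~Wolfe, ``The inflation technique completely solves the causal compatibility problem,'' J. Causal Inference \textbf{8}, 70 (2020), arXiv:1707.06476.

\bibitem{BalkePearl} A.~Balke and J.~Pearl, ``Probabilistic evaluation of counterfactual queries,'' in \emph{Proc. 12th National Conf. on Artificial Intelligence} (1994), p.~230.

\bibitem{Fraser} T.~C. Fraser, ``A combinatorial solution to causal compatibility,'' arXiv:1902.07091.

\bibitem{RGW} D.~Rosset, N.~Gisin, and E.~Wolfe, ``Universal bound on the cardinality of local hidden variables in networks,'' arXiv:1709.00707.

\end{thebibliography}
\end{document}
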